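# Sharp Orders of Control Discretization for a Sweeping Process with Nonsmooth Sweeping Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nour and Zeidan proposed a numerical method for Mayer problems over a controlled sweeping process whose sweeping set is cut out by $r$ smooth inequalities with positively independent active gradients. It rests on an error estimate of order $N^{-1/2}$ for controls with $N$ constant pieces. Under their hypotheses, we prove that the worst-case error of averaging a control over the mesh has exact order $N^{-1}$ for $r=1$, $N^{-3/5}$ for $r=2$, and $N^{-1/2}$ for $r\ge3$. For $r\ge4$, the exponent $1/2$ is optimal even for the minimum value, and even among all controls of total variation $O(N)$. This holds for a worst-case initial point and, up to a logarithmic factor, for one fixed problem.

## 1 Introduction

A *sweeping process* is an evolution kept inside a closed set by a normal reaction. The model is due to Moreau [9]. Since the reaction is discontinuous in the state, the first-order discretization theory of Lipschitz differential inclusions [5] does not apply to it.

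De Pinho, Ferreira and Smirnov [3] solved optimal control problems over such processes by replacing the reaction with an exponential penalty and then optimizing over controls with $N$ constant pieces. Nour and Zeidan extended the method to smooth nonconvex sets [11], and then to intersections of $r$ smooth sublevel sets [12]. Nour [10] recently treated moving sets. The restriction to piecewise constant controls costs $O(N^{-1/2})$ by [12, Proposition 4.3]. The same order appears for other discrete approximations in [2].

Behind this square root is the classical $1/2$-Hölder estimate for reflected paths [13, 14]. For convex polyhedra that estimate improves to a Lipschitz one, by Dupuis and Ishii [6]; see also [4]. Since the sets of [12] are curved polyhedra, one might expect first order for them too. We know of no earlier lower bound that rules this out.

The goal of this paper is to determine how far the exponent $1/2$ can be raised under the hypotheses of [12]. Theorem 5.1 shows that the worst-case error of *averaging* the control over the mesh has exact order $N^{-\kappa_r}$, where
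$$\kappa_1=1,\qquad \kappa_2=\tfrac35,\qquad \kappa_r=\tfrac12\quad(r\ge3).$$
Thus, for two constraints, $O(\varepsilon^{-5/3})$ pieces suffice for accuracy $\varepsilon$, instead of $O(\varepsilon^{-2})$. An optimizer may do better than averaging. Theorem 5.2 shows, however, that with four convex constraints the worst-case exponent for the *minimum value* is $1/2$, even if the switching times are free. For $r=2,3$ our lower bounds concern averaging only, and we do not determine the exact order of the minimum value.

The difficulty for $r=2$ is that the two faces may meet at arbitrarily small angles. Where the angle is not too small, we use a moving version of the invariant convex set of [6]. Our first-order estimates are an adaptation of that idea. Where the angle is small, an integration by parts gains a small factor in the energy estimate. Balancing the two regimes gives $3/5$. For the minimum value, the difficulty is to defeat every slowly varying control, and we do so with a set that rewards only fast oscillations. Measuring nearly optimal controls by their total variation follows Caponigro, Ghezzi, Piccoli and Trélat [1].

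Section 2 fixes the notation and states the problem. Section 3 contains the hypotheses and preparatory results, and Section 4 the stability estimates. The main theorems are in Section 5, and the examples proving their lower bounds are in Section 6. Section 7 concludes.

## 2 Basic Notations and Definitions, and Statement of $(P)$

### 2.1 Basic Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the uniform norm, $\bar B_\rho(x)$ for a closed ball, and $N_C$ for the Clarke normal cone. Further, $|E|$ is Lebesgue measure, $\operatorname{Var}u$ is total variation, and $a_+:=\max\{a,0\}$. A function is $\mathcal C^{1,1}$ if its gradient is locally Lipschitz. We often use that the derivative of an absolutely continuous function vanishes a.e. on its zero set.

The positive constants $K$ and $c$, and those implicit in $O(\cdot)$, may change from line to line. They depend on the data, but not on the initial point, the controls, or the discretization parameters.

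### 2.2 Statement of $(P)$

Let $\mathscr U$ be the set of measurable functions from $[0,T]$ to a nonempty set $U\subset\mathbb R^m$. Problem $(P)$ is to minimize $g(x(T))$ over the *admissible pairs* $(x,u)$, those for which $u\in\mathscr U$, $x$ is absolutely continuous, and
$$(D)\qquad \dot x(t)\in f(x(t),u(t))-N_C(x(t))\ \text{ a.e. in }[0,T],\qquad x(0)=x_0\in C.$$
Put $h:=T/N$, and let $\mathscr U^N$ consist of the controls that are constant on each $[jh,(j+1)h)$. The infimum of $(P)$ is denoted by $V$, and its infimum over $\mathscr U^N$ by $V^N$. We also set
$$\mathscr V^N:=\{u\in\mathscr U:\operatorname{Var}u\le N\operatorname{diam}U\}.$$
This class contains every step control with at most $N$ jumps, wherever they are placed.

## 3 Hypotheses and Preparatory Results

### 3.1 Hypotheses

The following hypotheses, those of [12], are assumed throughout.

**H1:** On $C\times U$, the map $f$ is continuous, bounded by $M$, and $M$-Lipschitz in $x$.

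**H2:** $U$ is compact, and each set $f(x,U)$ is convex.

**H3:** $C=\bigcap_{i=1}^rC_i\neq\emptyset$, where $C_i:=\{\psi_i\le0\}$ and $\psi_i\colon\mathbb R^n\to\mathbb R$ is $\mathcal C^{1,1}$. Each $C_i$ is compact, has connected boundary if $n>1$, and is convex if $n=1$. There is $\eta>0$ such that, at every $x$, all convex combinations of the gradients $\nabla\psi_i(x)$ with $\psi_i(x)=0$ have norm greater than $2\eta$.

**H4:** $g$ is Lipschitz on $C$.

For $r=2$, we call $C$ *transversal* if $\nabla\psi_1$ and $\nabla\psi_2$ are linearly independent wherever $\psi_1=\psi_2=0$. This is not implied by (H3).

### 3.2 Preparatory Results

**Proposition 3.1** ([12, Proposition 3.1] and [7]). *The set $C$ is prox-regular, and $N_C(x)$ is the convex cone generated by the $\nabla\psi_i(x)$ with $\psi_i(x)=0$. For each $x_0\in C$ and $u\in\mathscr U$, the system $(D)$ has exactly one solution.*

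Hence an admissible pair has measurable multipliers $\xi_i\ge0$ with
$$\dot x=f(x,u)-\sum_i\xi_i\nabla\psi_i(x),\qquad \xi_i\psi_i(x)=0. \tag{1}$$
Since $\langle\nabla\psi_i(x),\dot x\rangle=0$ a.e. where $\psi_i(x)=0$, the sum in (1) is orthogonal to $\dot x$. Therefore
$$\|\dot x\|\le\|f(x,u)\|,\qquad \Big\|\sum_i\xi_i\nabla\psi_i(x)\Big\|\le\|f(x,u)\|,\qquad \sum_i\xi_i\le \frac M{2\eta}. \tag{2}$$

The method of [12] takes $\gamma_k\to\infty$ and suitable points $x_0^k\to x_0$, and replaces $(D)$ by
$$(D_{\gamma_k})\qquad \dot x=f(x,u)-\sum_i\gamma_ke^{\gamma_k\psi_i(x)}\nabla\psi_i(x),\qquad x(0)=x_0^k.$$
Let $V_{\gamma_k}$ and $V^N_{\gamma_k}$ be the corresponding infima over $\mathscr U$ and $\mathscr U^N$. The next result is used only in Corollary 5.1.

**Proposition 3.2** ([12, Proposition 4.2]). *For all large $k$ and all $u\in\mathscr U$, the solutions of $(D)$ and $(D_{\gamma_k})$ are at uniform distance at most $K\omega_k$, where $\omega_k:=\sqrt{\ln\gamma_k/\gamma_k}$.*

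Given an admissible pair $(x,u)$, we call $u^N\in\mathscr U^N$ an *averaged control* if
$$f\big(x(jh),u^N(jh)\big)=\frac1h\int_{jh}^{(j+1)h}f(x(jh),u(t))\,dt,\qquad 0\le j<N.$$
One exists by (H2). If $f$ is an injective linear function of $u$ alone, then $u^N$ is the mean of $u$ on each mesh interval.

**Lemma 3.1.** *An averaged control satisfies $\big\|\int_0^t(f(x,u)-f(x,u^N))\,ds\big\|\le Kh$ for all $t\in[0,T]$.*

*Proof.* By (2), $x$ is $M$-Lipschitz. So each complete mesh interval contributes at most $2M^2h^2$, and the remaining part contributes at most $2Mh$. ∎

## 4 Key Results

Fix two admissible pairs $(x,u)$ and $(x',u')$ with the same initial point and with multipliers $\xi_i$ and $\xi_i'$. Put
$$e(t):=\int_0^t\big(f(x,u)-f(x,u')\big)\,ds,\qquad z:=x-x'-e,\qquad \mu_i:=\xi_i'-\xi_i.$$
Suppose that $\|e\|_\infty\le\varepsilon$, where $0<\varepsilon\le1$. Then $z(0)=0$, $\|x-x'\|\le\|z\|+\varepsilon$, and
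$$\begin{aligned}\dot z&=\sum_i\big(\xi_i'\nabla\psi_i(x')-\xi_i\nabla\psi_i(x)\big)+O(\|x-x'\|)\\&=\sum_i\mu_i\nabla\psi_i(x)+O(\|x-x'\|).\end{aligned} \tag{3}$$
We start with the classical estimate and a sign rule that follows from it.

**Proposition 4.1.** *We have $\|z\|_\infty+\|x-x'\|_\infty\le K\sqrt\varepsilon$. Moreover, a.e.,*
$$\mu_i>0\Rightarrow\langle z,\nabla\psi_i(x)\rangle\le K\varepsilon,\qquad \mu_i<0\Rightarrow\langle z,\nabla\psi_i(x)\rangle\ge-K\varepsilon. \tag{4}$$

*Proof.* Let $D_i:=\psi_i(x)-\psi_i(x')$. By (1) and Taylor's formula,
$$\mu_iD_i=\xi_i'\psi_i(x)+\xi_i\psi_i(x')\le0,\qquad \langle z,\nabla\psi_i(x)\rangle=D_i+O(\varepsilon+\|z\|^2).$$
So (3) gives $\langle z,\dot z\rangle\le K(\|z\|^2+\varepsilon)$, and Gronwall's lemma gives $\|z\|^2\le K\varepsilon$. The two displayed relations now imply (4). ∎

For the next two lemmas let $r\le2$ and $\sqrt\varepsilon\le\theta\le\theta_0$, where $\theta_0$ is a small constant. A *window* is an interval $I=[t_0,t_1]\subset[0,T]$ of length at most $\theta$. Put $\delta:=\max_I\|z\|$. By (2) and Proposition 4.1, during $I$ both trajectories stay in a ball $\mathcal B:=\bar B_{K\theta}(x(t_0))$.

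Let $\mathcal J$ be the set of indices $i$ for which $\psi_i$ vanishes somewhere in $C\cap\mathcal B$. The other multipliers are zero on $I$. If $\theta_0$ is small, every convex combination of the $\nabla\psi_i$, $i\in\mathcal J$, has norm at least $\eta$ throughout $\mathcal B$. Otherwise a sequence of such balls would shrink to a point violating (H3).

Consequently, the fields $n_i:=\nabla\psi_i/\|\nabla\psi_i\|$, $i\in\mathcal J$, are $K$-Lipschitz on $\mathcal B$. There are also constants $K_0,c_0>0$ such that, on $\mathcal B$,
$$\|n_i-n_i(x(t_0))\|\le K_0\theta,\qquad\text{and}\qquad 1+\langle n_1,n_2\rangle\ge c_0\ \text{ if }\mathcal J=\{1,2\}. \tag{5}$$
Define $\phi:=\|n_1(x(t_0))-n_2(x(t_0))\|$ if $\mathcal J=\{1,2\}$, and $\phi:=1$ otherwise. We may assume $4K_0\theta_0<1$. Call the window *flat* if $\phi\le4K_0\theta$.

**Lemma 4.1.** *On a flat window,*
$$\delta^2\le\|z(t_0)\|^2+K\theta(\delta^2+\varepsilon\theta)+K\varepsilon\delta.$$

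*Proof.* Divide each $\psi_i$ by the constant $\|\nabla\psi_i(x(t_0))\|\in[\eta,K]$, and rescale the multipliers accordingly. Put $\nu:=n_1(x(t_0))$ and
$$F_i:=\psi_i-\langle\nu,\cdot\rangle,\qquad F:=\max\{F_1,F_2\},\qquad\psi:=\max\{\psi_1,\psi_2\}.$$
By flatness, $\|\nabla F_i\|\le K\theta$ on $\mathcal B$, so $F$ is $K\theta$-Lipschitz there. Let $\mu:=\mu_1+\mu_2$ and
$$S:=\langle z,\nu\rangle+F(x)-F(x')=\psi(x)-\psi(x')-\langle e,\nu\rangle.$$

If $\xi_i>0$, then $F_i(x)=F(x)$ and $F_i(x')\le F(x')$. Taylor's formula then gives
$$\langle z,\nabla\psi_i(x)\rangle=\langle z,\nu\rangle+\langle x-x'-e,\nabla F_i(x)\rangle\ge S-K(\|x-x'\|^2+\varepsilon\theta).$$
In the same way, $\xi'_i>0$ implies $\langle z,\nabla\psi_i(x')\rangle\le S+K(\|x-x'\|^2+\varepsilon\theta)$. By the first line of (3),
$$\langle z,\dot z\rangle\le\mu S+K(\delta^2+\varepsilon\theta). \tag{6}$$
The first expression for $S$, together with (3) and $\|x-x'\|\le K\theta$, gives
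$$\dot S=\mu+O(\theta).$$

We now use the second expression for $S$. If $S>\varepsilon$, then $\psi(x')<\psi(x)\le0$, so $\mu\le0$. Likewise, $S<-\varepsilon$ implies $\mu\ge0$. If $\pi$ denotes the projection of $\mathbb R$ onto $[-\varepsilon,\varepsilon]$, it follows that
$$\mu S\le\mu\,\pi(S)\le\pi(S)\dot S+K\varepsilon\theta.$$
The primitive of $\pi$ that vanishes at $0$ lies between $0$ and $\varepsilon|\cdot|$. Hence, for $t\in I$,
$$\int_{t_0}^t\pi(S)\dot S\,ds\le\varepsilon|S(t)|\le K\varepsilon(\delta+\varepsilon).$$
Integrate (6) and use $\varepsilon^2\le\varepsilon\theta^2$. ∎

The next lemma uses the idea of [6]: we find a small convex set whose distance from $z$ cannot be increased by the reactions.

**Lemma 4.2.** *On a window that is not flat, $\delta\le\|z(t_0)\|+K\theta\delta+K\varepsilon/\phi$.*

*Proof.* Write $n_i$ for $n_i(x(t))$. By (4), there is $b=K\varepsilon$ such that, for $i\in\mathcal J$,
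$$\langle z,n_i\rangle>b\Rightarrow\mu_i\le0,\qquad\langle z,n_i\rangle<-b\Rightarrow\mu_i\ge0. \tag{7}$$
Suppose first that $\mathcal J=\{1,2\}$, and put $\varrho:=\langle n_1,n_2\rangle$. By (5), $\phi/2\le\|n_1-n_2\|\le3\phi/2$ on $I$. Set $R:=10b/c_0$ and $R':=8b/\phi^2$. Then
$$(1+\varrho)R\ge10b,\qquad b\le(1-\varrho)R'\le9b.$$
Consider the hexagon
$$Z(t):=\{\lambda_1n_1+\lambda_2n_2+\lambda_3(n_1-n_2):|\lambda_1|,|\lambda_2|\le R,\ |\lambda_3|\le R'\}.$$
It contains $0$, and its points have norm at most $K\varepsilon/\phi$. A point with fixed coefficients moves at speed at most $K\varepsilon/\phi^2$.

The function $d(t):=\operatorname{dist}(z(t),Z(t))$ is Lipschitz. When $d>0$, let $w$ be the nearest point of $Z$ to $z$, let $\lambda_1,\lambda_2,\lambda_3$ be coefficients of $w$, and put $\nu:=(z-w)/d$. Then $w$ maximizes $\langle\nu,\cdot\rangle$ over $Z$, and
$$\langle w,n_1\rangle=\lambda_1+\varrho\lambda_2+(1-\varrho)\lambda_3.$$
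Assume that $\langle\nu,n_1\rangle>0$, so that $\lambda_1=R$. There are two cases.

- If $\langle\nu,n_2\rangle>0$, then $\lambda_2=R$ and $\langle w,n_1\rangle\ge(1+\varrho)R-(1-\varrho)R'\ge b$.
- Otherwise $\langle\nu,n_1-n_2\rangle>0$, so $\lambda_3=R'$ and $\langle w,n_1\rangle\ge(1-\varrho)R'\ge b$.

In both cases $\langle z,n_1\rangle>b$, and (7) gives $\mu_1\le0$. The hexagon is invariant under a change of sign and under exchange of the indices. So $\mu_i\langle\nu,n_i\rangle\le0$ for $i=1,2$, whatever the signs.

At nearby times, $d$ is at most the distance from $z$ to the point with the same coefficients. Thus (3) yields
$$\dot d\le\langle\nu,\dot z\rangle+K\varepsilon/\phi^2\le K\delta+K\varepsilon/\phi^2$$
a.e. where $d>0$, while $\dot d=0$ a.e. where $d=0$. Integrate, using $\theta\le K\phi$, $d(t_0)\le\|z(t_0)\|$ and $\|z\|\le d+K\varepsilon/\phi$.

If $\mathcal J=\{i\}$, the same argument applies with $Z:=[-b,b]\,n_i$. If $\mathcal J=\emptyset$, take $Z:=\{0\}$. ∎

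**Proposition 4.2.** *Any two admissible pairs with the same initial point satisfy*
$$\|x-x'\|_\infty\le K\|e\|_\infty^{\kappa_r}.$$
*If $r=2$ and $C$ is transversal, the exponent may be taken to be $1$.*

*Proof.* Since $C$ is bounded, it suffices to prove the bound $K\varepsilon^{\kappa_r}$ for small $\varepsilon\ge\|e\|_\infty$. For $r\ge3$ this is Proposition 4.1.

For $r=2$, take $\theta:=\varepsilon^{1/5}$. In Lemma 4.1 we have $\varepsilon\theta=\theta^6$ and $\varepsilon\delta\le\theta(\delta^2+\theta^8)$. In Lemma 4.2 we have $\varepsilon/\phi\le K\theta^4$, and we use $\delta^2-\|z(t_0)\|^2\le2\delta(\delta-\|z(t_0)\|)$. Hence every window, flat or not, satisfies
$$\delta^2\le\|z(t_0)\|^2+K\theta(\delta^2+\theta^6).$$
For small $\theta$, this reads $\delta^2+\theta^6\le(1-K\theta)^{-1}(\|z(t_0)\|^2+\theta^6)$. Iterating over $\lceil T/\theta\rceil$ consecutive windows gives $\|z\|_\infty\le K\theta^3=K\varepsilon^{3/5}$.

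Finally, suppose that $r=1$, or that $r=2$ and $C$ is transversal. By compactness, $\phi$ has a positive lower bound over all windows with small $\theta$. Fix $\theta$, independently of $\varepsilon$, so small that no window is flat and Lemma 4.2 gives $\delta\le2\|z(t_0)\|+K\varepsilon$. A fixed number of iterations gives $\|z\|_\infty\le K\varepsilon$. ∎

## 5 Accuracy of the Numerical Algorithm

Let $\mathcal E_N$ be the supremum of $\|x-x^N\|_\infty$ over all $x_0\in C$, all admissible pairs $(x,u)$, and all averaged controls $u^N$, where $x^N$ solves $(D)$ with the control $u^N$.

**Theorem 5.1.** *Under (H1)–(H4),*
$$\mathcal E_N\le KN^{-\kappa_r}\qquad\text{and}\qquad0\le V^N-V\le KN^{-\kappa_r}.$$
*The exponent may be taken to be $1$ if $r=2$ and $C$ is transversal. Conversely, for each $r$ there are data satisfying (H1)–(H4), with $n\le5$, for which $\mathcal E_N\ge cN^{-\kappa_r}$ for all large $N$. In particular, the exponents $\kappa_r$ in Proposition 4.2 are optimal.*

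*Proof.* The upper bounds follow from Lemma 3.1, Proposition 4.2 and (H4).

For the lower bound with $r=1$, take $\psi_1(x)=x^2-1$, $U=[-1,1]$, $f=u$, $T=1$ and $x_0=0$. The control equal to $1$ and $-1$ on the two halves of each mesh interval gives the error $h/2$. The cases $r=2$ and $r=3$ are proved in Subsections 6.1 and 6.2. For larger $r$, repeat a constraint. ∎

**Theorem 5.2.** *Let $r\ge4$.*

(i) *There are data satisfying (H1)–(H4), with $n=4$, convex $\psi_i$, $f(x,u)=(u_1,u_2,0,0)$ and linear $g$, that have the following property. For every $N\ge1$ there is $x_0\in C$ such that all admissible pairs with $u\in\mathscr V^N$ satisfy*
$$g(x(T))\ge V+cN^{-1/2}.$$

(ii) *There is a problem satisfying (H1)–(H4), with $n=6$, convex $\psi_i$ and a fixed initial point, such that for all large $N$, all admissible pairs with $u\in\mathscr V^N$ satisfy*
$$g(x(T))\ge V+cN^{-1/2}(\ln N)^{-5}.$$

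The proof is in Subsection 6.2. For the algorithm of [12], the two theorems give the following.

**Corollary 5.1.** *Let $\hat u\in\mathscr U^N$ attain $V^N_{\gamma_k}$, and let $\tilde x$ solve $(D)$ with the control $\hat u$. For all large $k$,*
$$|V^N_{\gamma_k}-V|+|g(\tilde x(T))-V|\le K(N^{-\kappa_r}+\omega_k).$$
*In the setting of Theorem 5.2(i), $g(\tilde x(T))-V\ge cN^{-1/2}$ whatever the value of $k$. In that setting, also $V^N_{\gamma_k}-V_{\gamma_k}\ge\frac c2N^{-1/2}$ once $k$ is large in terms of $N$.*

*Proof.* By Proposition 3.2, the quantities $V_{\gamma_k}-V$, $V^N_{\gamma_k}-V^N$ and $g(\tilde x(T))-V^N_{\gamma_k}$ are $O(\omega_k)$. Apply the two theorems, noting that $\mathscr U^N\subset\mathscr V^N$. ∎

*Remark 5.1.* It follows that the order in [12, Proposition 4.3] cannot be raised with a constant independent of $k$ and $x_0$. On the other hand, the two balls in the numerical example of [12] meet transversally, so there $V^N-V=O(1/N)$.

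## 6 Examples

Our constraints are polynomials of degree at most two near the origin. To make the sets $C_i$ compact, we add the convex $\mathcal C^{1,1}$ function
$$\Theta(x):=\big((100\|x\|^2-1)_+\big)^2,$$
which vanishes on $\bar B_{1/10}(0)$.

**Lemma 6.1.** *Let $n\ge2$, and let the $\mathcal C^{1,1}$ functions $\psi_i$ tend to $+\infty$ at infinity. Suppose there is $x^*$ such that, for all $i$, $\psi_i(x^*)<0$ and $\langle\nabla\psi_i(x),x-x^*\rangle>0$ whenever $\psi_i(x)=0$. Then (H3) holds. For convex $\psi_i$, the second inequality follows from the first.*

*Proof.* Each ray from $x^*$ crosses $\{\psi_i=0\}$ exactly once. This compact set is therefore the boundary of $C_i$, and radial projection maps it homeomorphically onto a sphere. On it, the inner products have a positive lower bound and $\|x-x^*\|$ is bounded. Taking convex combinations gives $\eta$. The last assertion is the gradient inequality. ∎

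### 6.1 Two constraints

Write $x=(p,q,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and take
$$\psi_1:=-y+\Theta,\quad\psi_2:=\psi_1+\langle p,q\rangle,\quad f:=u,\quad U:=\bar B_{32}(0),\quad T:=1,\quad g:=0.$$
Lemma 6.1 applies with $x^*=(0,0,1/10)$. Indeed, $\psi_1$ is convex, while $\psi_2(x)=0$ forces $\|x\|<1/5$ and hence
$$\langle\nabla\psi_2(x),x-x^*\rangle\ge\psi_1(x)+\tfrac1{10}+2\langle p,q\rangle=\tfrac1{10}+\langle p,q\rangle>0.$$

We construct a trajectory that receives reactions only from $\psi_2$, while the trajectory of its averaged control receives them only from $\psi_1$. The small difference between the two normals accumulates.

Let $N$ be large, and identify $\mathbb R^2$ with $\mathbb C$. Put $\theta:=h^{1/5}$, $l:=\lceil1/\theta\rceil$ and $L:=\lfloor N/(2l+3)\rfloor$, so that $\theta^{-4}/3\le L\le\theta^{-4}/2$. Define
$$w:=e^{\mathrm i\theta^3},\quad P_j:=\theta w^j,\quad a_j:=j\theta^9,\quad\Delta_j:=\sum_{k=1}^ja_kP_k,\quad H:=10h.$$
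For $j\le L$ we have $a_j\le h/2$, and by induction
$$\Delta_j=\theta^{10}\frac{jw^{j+1}}{w-1}-\theta^{10}\frac{w(w^j-1)}{(w-1)^2}.$$
Since $\theta^3/2\le|w-1|\le\theta^3$, the second term has modulus at most $8\theta^4$. The first has modulus between $j\theta^7$ and $2j\theta^7$. Its inner product with $P_j$ is $j\theta^{11}/2$, because $\operatorname{Re}\frac w{w-1}=\frac12$. Hence
$$\|\Delta_j\|\le2\theta^3,\qquad|\langle P_j,\Delta_j\rangle|\le9h,\qquad\|\Delta_L\|\ge\theta^3/4. \tag{8}$$
Moreover, $\|P_{j+1}-P_j\|\le\theta^4$ and $\|\Delta_j-\Delta_{j-1}\|\le\theta^6$. Therefore
$$\langle p,\Delta\rangle\le H\qquad\text{for all }p\in[P_j,P_{j+1}]\text{ and }\Delta\in[\Delta_{j-1},\Delta_j]. \tag{9}$$

Start at $x_0:=(P_1,0,H)$. The control runs through $L$ cycles of $2l+3$ mesh intervals, and is zero afterwards. Cycle $j$ begins with
$$x=(P_j,0,H),\qquad x^N=(P_j,\Delta_{j-1},H),$$
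and has five steps. In each of Steps 2–5 the control is constant, so $u^N=u$.

1. *One interval, divided into thirds.* First, $x$ descends at constant speed to $(P_j,0,0)$. Next, it rests there under the control $\frac{3a_j}h(0,P_j,-1)$, a positive multiple of $\nabla\psi_2(x)$. Last, it rises at constant speed to height $H+a_j$. The integral of $u$ is $(0,a_jP_j,0)$, so $x^N$ moves horizontally to $(P_j,\Delta_j,H)$.
2. *$l$ intervals.* Both points are translated by $(0,-10\theta^3P_j,0)$. Now $x$ satisfies $\langle p,q\rangle=-H$, so by (9) $x^N$ satisfies $\langle p,q\rangle\le0$.
3. *One interval.* The control is $(0,0,-(H+a_j)/h)$. The point $x$ descends exactly to height $0$. The point $x^N$ arrives at height $0$ earlier and is held there by a multiple of $\nabla\psi_1$.
4. *One interval.* Both points rise to height $H$.
5. *$l$ intervals.* Both points are translated by $(P_{j+1}-P_j,10\theta^3P_j,0)$. This brings them to the starting positions of the next cycle.

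Since $lh\ge\theta^4$, the control takes values in $U$. Both paths stay within $O(\theta)$ of the origin, where $\Theta=0$. Along $x$ we always have $\langle p,q\rangle\le0\le y$. Along $x^N$ the same holds in Steps 3 and 4, and in the other steps (9) gives $\langle p,q\rangle\le H=y$. So both paths lie in $C$ and solve $(D)$. By uniqueness and (8),
$$\mathcal E_N\ge\|x(T)-x^N(T)\|=\|\Delta_L\|\ge\tfrac14N^{-3/5}.$$
This proves the lower bound of Theorem 5.1 for $r=2$.

### 6.2 Three and four constraints

Write $x=(p,y,\alpha,\beta)\in\mathbb R^4$, and let $\psi_i:=\varphi_i+\Theta$, where
$$\varphi_1:=-p-y,\qquad\varphi_2:=p+\alpha^2,\qquad\varphi_3:=2\beta^2-y,\qquad\varphi_4:=8p+y.$$
For $r=3$, we omit $\psi_4$ and put $\xi_4=0$. The functions are convex and negative at $(-\frac1{40},\frac1{20},0,0)$, so (H3) holds. Take
$$U:=[-20,20]\times[-1,-\tfrac12],\qquad T:=1/2000.$$

In the $(p,y)$-plane, the four constraints form a ramp, a vertical wall, a floor, and an overhang above the wall, and $u_2$ acts as gravity. The cost will reward pressure on the wall and penalize pressure on the floor. A gain is then possible only while sliding down the wall, which the overhang keeps short. Climbing back up requires a reversal of $u_1$.

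To treat both parts of Theorem 5.2 together, let $\sigma(t)$ be either a constant $\zeta\in(0,10^{-2}]$ or the function $e^{-1/t}$, extended by $0$ for $t\le0$. In both cases $\sigma\le10^{-2}$ and $0\le\dot\sigma\le1$ on $[0,T]$, and $\sigma>0$ on $(0,T]$. Consider the perturbation $(u_1,u_2,\dot\sigma,\dot\sigma)$ and the initial point
$$x_0:=\big(-3\sigma(0)^2,\,3\sigma(0)^2,\,\sigma(0),\,\sigma(0)\big).$$
The perturbation has norm less than $21$. As in (2), so does $\dot x$, and every trajectory stays where $\Theta=0$. Thus (1) reads
$$\begin{aligned}\dot p&=u_1+\xi_1-\xi_2-8\xi_4,&\dot\alpha&=\dot\sigma-2\xi_2\alpha,\\ \dot y&=u_2+\xi_1+\xi_3-\xi_4,&\dot\beta&=\dot\sigma-4\xi_3\beta.\end{aligned} \tag{10}$$
Each $\nabla\varphi_i$ has inner product at least $1$ with $(1,-2,0,0)$, so $\sum_i\xi_i\le21\sqrt5<50$. Since $e^{-200T}>0.9$, variation of constants gives
$$0.9\,\sigma\le\alpha,\beta\le\sigma,\qquad\text{and hence}\qquad y\ge2\beta^2>\alpha^2\ \text{ for }t>0. \tag{11}$$
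Define $G:=\alpha-120\beta+119\sigma$. Then $G(0)=0$ and
$$\dot G=-2\xi_2\alpha+480\,\xi_3\beta.$$

**Lemma 6.2.** *For every control and every $t\in(0,T]$:*

(i) *if $r=4$, then $G(t)\ge-K(1+\operatorname{Var}u)\,\sigma(t)^3$;*

(ii) *if $r=3$ and $u_1\ge-\frac12$ a.e., then $G(t)\ge-K\sigma(t)^3$.*

*Proof.* Let $E$ be the set of times in $(0,t]$ at which $\xi_2>0$ and $\xi_3<\frac14$. By (11), $\dot G\ge0$ off $E$ and $\dot G\ge-100\sigma$ on $E$. So $G(t)\ge-100\sigma(t)|E|$, and it remains to bound $|E|$. Two facts hold almost everywhere.

(a) *On $E$, we have $\dot y\le-\frac14$ and $u_1\ge-\frac14$.* Here $p=-\alpha^2$, so $\xi_1=0$ by (11). Then (10) gives $\dot y\le-\frac12+\frac14$ and
$$u_1\ge\dot p=-2\alpha\dot\alpha\ge-2\sigma\dot\sigma\ge-\tfrac14.$$

(b) *If $u_1\ge-\frac12$, then $\dot y\le4\sigma\dot\sigma$.* Where $y=2\beta^2$, we have $\dot y=4\beta\dot\beta\le4\sigma\dot\sigma$. Elsewhere $\xi_3=0$, and $\dot y>0$ would force $\xi_1>\frac12$. Then $p=-y$, so $\xi_2=\xi_4=0$ by (11). This gives $u_1=-\dot y-\xi_1<-\frac12$, a contradiction.

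Put $W:=\sigma(t)^2$. In case (ii), integrating $\dot y$ gives $0\le y(t)\le3W-|E|/4$, so $|E|\le12W$.

In case (i), the fourth constraint gives $y\le8\alpha^2\le8W$ on $E$. Let $\tilde y:=\min\{y,9W\}$. Let $\chi$ equal $0$ on $(-\infty,-\frac12]$, equal $1$ on $[-\frac14,\infty)$, and be affine in between. By (a) and (b),
$$\chi(u_1)\,\dot{\tilde y}\le4\sigma\dot\sigma-\tfrac14\mathbf 1_E\quad\text{a.e. in }[0,t].$$
Since $0\le\tilde y\le9W$ and $\chi$ is $4$-Lipschitz, integration by parts yields
$$\tfrac14|E|\le2W-\int_0^t\chi(u_1)\,\dot{\tilde y}\,ds\le2W+9W(1+4\operatorname{Var}u).\qquad∎$$

**Lemma 6.3.** *For $r=3$ and $r=4$, there is a control $\bar u$ along whose trajectory $G$ equals a function $\bar G$ with*
$$\bar G(t)\le-\int_0^t\sigma+10\,\sigma(t)^3\quad\text{on }[0,T].$$
*If $\sigma\equiv\zeta$, then $\bar u$ has mean $(0,-1)$ on each interval $[6j\zeta^2,6(j+1)\zeta^2]\subset[0,T]$.*

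*Proof.* Define continuous $6$-periodic functions $Y$ and $\Lambda$ as follows.

- $Y(s)=3+s$ on $[0,3]$, and $Y(s)=9-s$ on $[3,6]$.
- $\Lambda=0$ on $[0,3]$, $\Lambda=1$ on $[4,5]$, and $\Lambda$ is affine on $[3,4]$ and on $[5,6]$.

Let $s(t)$ be a primitive of $\sigma^{-2}$ on $(0,T]$, with $s(t)=t/\zeta^2$ in the constant case. Put $\xi_1:=2$ when $s\in[0,3)$ modulo $6$, and $\xi_2:=6$ when $s\in[4,5)$ modulo $6$. All multipliers are zero otherwise.

Define $\alpha$ and $\beta$ by (10). Then $\beta=\sigma$ and $0.9\sigma\le\alpha\le\sigma$. Set
$$y:=\sigma^2Y(s),\qquad p:=-\Lambda(s)\alpha^2-(1-\Lambda(s))\,y,\qquad\bar u:=(\dot p-\xi_1+\xi_2,\ \dot y-\xi_1).$$
We have $3\sigma^2\le y\le6\sigma^2$ and $-y\le p\le-\alpha^2$. Also $8p+y\le(6-6.48)\sigma^2\le0$, so the path lies in $C$. It tends to $x_0$ as $t\to0$, and $\varphi_i=0$ whenever $\xi_i>0$.

Next, $\bar u_2=-1+2\sigma\dot\sigma Y(s)\in[-1,-\frac12]$, and
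$$|\dot p|\le\frac{y-\alpha^2}{\sigma^2}+\max\{|2\alpha\dot\alpha|,|\dot y|\}\le8.$$
So $|\bar u_1|\le14$, and the path is the trajectory of $\bar u\in\mathscr U$.

Along it, $\bar G(t)=-2\int_0^t\xi_2\alpha\le-\int_0^t\xi_2\sigma$. As a function of $s$, $\xi_2-1$ has a periodic primitive $\Xi$ with $|\Xi|\le5$. Integration by parts gives
$$\Big|\int_0^t(\xi_2-1)\sigma\Big|=\Big|\int_0^t\sigma^3\,d(\Xi\circ s)\Big|\le10\,\sigma(t)^3,$$
which proves the estimate. If $\sigma\equiv\zeta$, then $\bar u_2=-1$, $p=-3\zeta^2$ at both ends of each period, and $\xi_2-\xi_1$ has mean zero over it. This gives the last assertion. ∎

*Proof of the lower bound in Theorem 5.1 for $r=3$.* Take $f=(u_1,u_2,0,0)$, $g=0$ and $\sigma\equiv\zeta:=\sqrt{h/6}$. The averaged control of $\bar u$ is the constant $(0,-1)$. By Lemmas 6.2(ii) and 6.3, its trajectory satisfies $G(T)-\bar G(T)\ge\zeta T-K\zeta^3$. The left side is at most $121\,\mathcal E_N$. Hence $\mathcal E_N\ge cN^{-1/2}$ for large $N$. ∎

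*Proof of Theorem 5.2.* By repeating a constraint, it suffices to treat $r=4$.

(i) Take $f=(u_1,u_2,0,0)$, $g:=\alpha-120\beta$ and $\sigma\equiv\zeta$. Only the initial point depends on $\zeta$. By Lemmas 6.2(i) and 6.3, there is $K_1\ge10$ such that every $u\in\mathscr V^N$ satisfies
$$g(x(T))-V\ge G(T)-\bar G(T)\ge\zeta(T-K_1N\zeta^2).$$
Choose $\zeta^2:=T/(2K_1N)$, which is less than $10^{-4}$.

(ii) Take $\sigma(t)=e^{-1/t}$, and add two coordinates $\tau$ and $\ell$. Keep $\psi_i=\varphi_i+\Theta$, with $\Theta$ now defined on $\mathbb R^6$. Let $x_0:=0$, $g:=\ell$, and
$$f:=\Big(u_1,\ u_2,\ \dot\sigma(\tau),\ \dot\sigma(\tau),\ 1,\ \big(\alpha-120\beta+119\sigma(\tau)+\tfrac14\tau^2\sigma(\tau)\big)_+\Big).$$
Hypotheses (H1)–(H4) hold. As long as $\|x\|<1/10$, we have $\tau=t$, the first four coordinates obey (10), and
$$\dot\ell=\big(G+\tfrac14t^2\sigma\big)_+\le1.$$
Thus $\|x(t)\|\le23T<1/10$, and these relations persist up to time $T$.

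For $k=2,4$ we have $\frac d{dt}(t^k\sigma)=(1+kt)t^{k-2}\sigma\le2t^{k-2}\sigma$ on $[0,T]$. Therefore
$$\int_0^t\sigma(s)\,ds\ge\tfrac12t^2\sigma(t),\qquad\int_0^ts^2\sigma(s)\,ds\ge\tfrac12t^4\sigma(t). \tag{12}$$
Since $40\sigma^2\le t^2$ on $[0,T]$, Lemma 6.3 and (12) show that $\bar u$ has cost zero. So $V=0$.

If $u\in\mathscr V^N$, Lemma 6.2(i) gives $\dot\ell\ge\frac14t^2\sigma-K_2N\sigma^3$ for a constant $K_2$. The function $\sigma(t)/t$ increases from $0$ on $(0,T]$. So for large $N$ there is a unique $t_N\in(0,T]$ with $8K_2N\sigma(t_N)^2=t_N^2$. Evaluating both sides at $1/\ln N$ shows that $t_N\ge1/\ln N$ for large $N$. On $[0,t_N]$ we have $\dot\ell\ge\frac18t^2\sigma$, and (12) gives
$$\ell(T)\ge\tfrac1{16}t_N^4\sigma(t_N)=c\,t_N^5N^{-1/2}\ge cN^{-1/2}(\ln N)^{-5}.\qquad∎$$

## 7 Conclusions

Under the hypotheses of [12], the accuracy of control discretization depends on the number of constraints. Averaging has worst-case order $1$, $3/5$ and $1/2$ for one, two, and at least three constraints. From four constraints on, no choice of $N$ control values and switching times improves the worst-case order $1/2$ of the minimum value.

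For $r=2$ and $r=3$, the minimum value converges with order at least $3/5$ and $1/2$, respectively. Whether it always converges faster remains open. We have not tried to minimize the dimensions of the examples or to improve the penalty term $\omega_k$. Since reflection in a convex set is the stop operator of hysteresis theory [8], it would also be of interest to know whether the exponent $3/5$ is attained by a convex set.

## References

1. Caponigro, M., Ghezzi, R., Piccoli, B., Trélat, E.: Regularization of chattering phenomena via bounded variation controls. IEEE Trans. Automat. Control 63 (2018)
2. Cao, T.H., Mordukhovich, B.S., Nguyen, T., Phung, T.: Optimal control of prox-regular sweeping processes with variable time. arXiv:2610.13327 (2026)
3. de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.V.: Optimal control with sweeping processes: numerical method. J. Optim. Theory Appl. 185 (2020)
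4. Desch, W., Turi, J.: The stop operator related to a convex polyhedron. J. Differential Equations 157 (1999)
5. Dontchev, A.L., Farkhi, E.M.: Error estimates for discretized differential inclusions. Computing 41 (1989)
6. Dupuis, P., Ishii, H.: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics Stochastics Rep. 35 (1991)
7. Edmond, J.F., Thibault, L.: Relaxation of an optimal control problem involving a perturbed sweeping process. Math. Program. 104 (2005)
8. Krejčí, P.: Hysteresis, Convexity and Dissipation in Hyperbolic Equations. Gakkōtosho, Tokyo (1996)
9. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26 (1977)
10. Nour, C.: Optimal control of sweeping processes with nonsmooth moving sets: a numerical algorithm. arXiv:2606.04639 (2026)
11. Nour, C., Zeidan, V.: Numerical solution for a controlled nonconvex sweeping process. IEEE Control Syst. Lett. 6 (2022)
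12. Nour, C., Zeidan, V.: Numerical method for a controlled sweeping process with nonsmooth sweeping set. arXiv:2311.16611 (2023)
13. Saisho, Y.: Stochastic differential equations for multi-dimensional domain with reflecting boundary. Probab. Theory Related Fields 74 (1987)
14. Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. 9 (1979)
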